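# Stochastic Vector Quantization with Lipschitz-Smooth Bregman Divergences Can Escape from Bounded Data, with Worst-Case Exponent 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stochastic vector quantization only ever attracts prototypes towards the data, and the convergence analysis of Mavridis and Baras takes its iterates to be bounded. We show that this can fail, and determine the worst-case growth exponent. For bounded data, and generating functions that satisfy their Lipschitz assumption on all of $\mathbb R^d$, the iterates are almost surely $o(\tau^{1/4})$, where $\tau$ is the accumulated stepsize. Conversely, we construct such a function on $\mathbb R^3$ for which two prototypes, trained on the uniform distribution on a ball, both escape at least as fast as a multiple of $\tau^{1/4}/\log^{3/2}\tau$. For every Robbins–Monro stepsize sequence, this happens with probability arbitrarily close to one from a suitable open set of initial codebooks. For strongly convex generating functions and bounded data, we also find the exact growth condition on the Hessian that guarantees bounded iterates for all such stepsizes.

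*Keywords:* vector quantization, stochastic approximation, stability, lower bounds

## 1. INTRODUCTION

Vector quantization represents a distribution by finitely many prototypes. Bregman divergences are natural distortion measures for this task, because the best representative of a cell is then its mean (Banerjee et al., 2005). Mavridis and Baras (2020) study the online algorithm in which the winning prototype takes a gradient step on its divergence from the current sample. Under a Lipschitz assumption, their Theorem 3 gives convergence provided that the iterates return infinitely often to a compact part of a domain of attraction. In deriving it, they assert that the iterates are almost surely bounded. They raise boundedness as a difficulty only for the supervised algorithm, which has repulsive updates (see also Baras and LaVigna, 1991).

For the Euclidean distance and bounded data, small updates are convex combinations, so boundedness is immediate. This fact is used in the convergence theory of online $k$-means (Dasgupta et al., 2022). A Bregman update is multiplied by a Hessian, and the argument no longer applies. The general theory of stochastic approximation either derives boundedness from an inward drift far from the origin (Bottou, 1998; Borkar and Meyn, 2000), or proves that the gradient vanishes without bounding the iterates (Bertsekas and Tsitsiklis, 2000). Recent results on the existence of optimal Bregman quantizers (Boutoille and Pagès, 2025), and on the inconsistency of $k$-means under heavy tails (Blanchard et al., 2025), concern minimizers and do not cover the online iterates. We know of no earlier example of escape under the assumptions of Mavridis and Baras.

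We prove that, under their assumption and for bounded data, the iterates are $o(\tau^{1/4})$ in the accumulated stepsize $\tau$. The usual descent estimate gives only $o(\tau^{1/2})$. We then attain the exponent $1/4$ with two prototypes in $\mathbb R^3$, rotation-invariant data, a purpose-built generating function and a suitable initialization. The boundedness assertion is therefore false. The recurrence hypothesis cannot be dropped, even if one asks only that some prototype have a limit point.

The example combines two ideas from elsewhere. A gradient trajectory can follow a spiral valley forever (Curry, 1944; Absil et al., 2005), and cyclic motion under a non-integrable constraint produces a net displacement (Shapere and Wilczek, 1989). We build both into one convex function. It is almost affine along a twisted family of rays that start near the cell means, and every update is almost orthogonal to these rays. The valley makes the two cells turn, and each turn carries the prototypes outwards.

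Section 2 fixes the setting. Section 3 proves the upper bound, and Section 4 constructs the example. Section 5 treats initialization, other dimensions and unbounded Hessians, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Bregman Divergences

**Definition 1.** *For a strictly convex $\phi\in C^2(\mathbb R^d)$ with Hessian $H$, the Bregman divergence is*

$$d_\phi(x,z)=\phi(x)-\phi(z)-\langle\nabla\phi(z),x-z\rangle .$$

Thus $d_\phi(\cdot,z)$ is the gap between $\phi$ and its tangent plane at $z$, and $\nabla_z d_\phi(x,z)=-H(z)(x-z)$.

A codebook $\mu=(\mu_1,\dots,\mu_k)$ defines cells $S_h$, on which $h$ minimizes $d_\phi(x,\mu_h)$. Ties go to the smallest index. For a random vector $X$, put

$$J(\mu)=\mathbb E\min_h d_\phi(X,\mu_h),\qquad \Theta_h(\mu,x)=\mathbb 1_{[x\in S_h]}H(\mu_h)(x-\mu_h),\qquad \theta(\mu)=\mathbb E\,\Theta(\mu,X).$$

Given $\mu^0$ and independent copies $X_1,X_2,\dots$ of $X$, the algorithm is

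$$\mu^{t+1}=\mu^t+\alpha(t)\,\Theta(\mu^t,X_{t+1}).\tag{1}$$

The stepsizes are always deterministic and positive, with $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha(t)^2<\infty$. We write $\tau_t=\sum_{i<t}\alpha(i)$ and $\mathcal F_t=\sigma(X_1,\dots,X_t)$.

**Assumption 1.** *We have $\|X\|\le R$ almost surely, and $H$ is bounded and Lipschitz on $\mathbb R^d$. For some $K$, the map $z\mapsto\nabla_z d_\phi(x,z)$ is $K$-Lipschitz on $\mathbb R^d$ whenever $\|x\|\le R$.*

This is Assumption 1 of Mavridis and Baras (2020), imposed for bounded data and at all prototype positions. It implies their bound $\|\nabla_z d_\phi(x,z)\|^2\le K_0(1+\|z\|^2)$.

### 2.2 Stochastic Approximation

**Theorem 1** (Robbins and Siegmund, 1971). *Let $V_t,a_t,b_t,c_t$ be nonnegative and adapted, with $\mathbb E[V_{t+1}|\mathcal F_t]\le(1+a_t)V_t+b_t-c_t$ and $\sum_t(a_t+b_t)<\infty$ almost surely. Then, almost surely, $V_t$ has a finite limit and $\sum_t c_t<\infty$.*

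**Lemma 1.** *Under Assumption 1, for all $\mu$ and $v$,*

$$J(\mu+v)\le J(\mu)-\langle\theta(\mu),v\rangle+\tfrac K2\|v\|^2,\qquad \mathbb E\|\Theta(\mu,X)\|^2\le 2KJ(\mu).\tag{2}$$

*Almost surely, $J(\mu^t)$ has a finite limit and $\sum_t\alpha(t)\|\theta(\mu^t)\|^2<\infty$.*

*Proof.* Bound $J(\mu+v)$ by keeping the cells of $\mu$, and apply Taylor's formula on each cell. This gives the first inequality. The second holds because a nonnegative function $F$ with $K$-Lipschitz gradient satisfies $\|\nabla F\|^2\le2KF$. Hence

$$\mathbb E[J(\mu^{t+1})|\mathcal F_t]\le(1+K^2\alpha(t)^2)J(\mu^t)-\alpha(t)\|\theta(\mu^t)\|^2,$$

and Theorem 1 applies. □

## 3. GROWTH OF STOCHASTIC VECTOR QUANTIZATION

**Problem 1.** *Under Assumption 1, bound $\|\mu^t\|$ in terms of $\tau_t$.*

If $S_h$ has positive probability and mean $c_h$, then $\theta_h=\mathbb P[X\in S_h]\,H(\mu_h)(c_h-\mu_h)$, so $\langle c_h-\mu_h,\theta_h\rangle\ge0$. Otherwise $\theta_h=0$. In both cases,

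$$\langle\mu_h,\theta_h(\mu)\rangle\le R\,\|\theta_h(\mu)\|.\tag{3}$$

Write $\theta^i=\theta(\mu^i)$ and $\Theta^i=\Theta(\mu^i,X_{i+1})$. Expanding (1) gives

$$\|\mu^t\|^2=\|\mu^0\|^2+2\sum_{i<t}\alpha(i)\langle\mu^i,\theta^i\rangle+2\sum_{i<t}\alpha(i)\langle\mu^i,\Theta^i-\theta^i\rangle+\sum_{i<t}\alpha(i)^2\|\Theta^i\|^2 .$$

By Lemma 1, the terms of the last sum have almost surely summable conditional expectations, so that sum stays bounded.

Let $\gamma_t=1+\max_{i\le t}\|\mu^i\|$. The martingale $\sum_i\alpha(i)\langle\mu^i,\Theta^i-\theta^i\rangle/\gamma_i$ has summable conditional variances, again by Lemma 1, so it converges almost surely. Since $\gamma_t$ is nondecreasing, summation by parts shows that the middle sum is $O(\gamma_t)$. Using (3) and taking the maximum over times up to $t$, we get

$$\gamma_t^2\le C\Big(\gamma_t+\sum_{i<t}\alpha(i)\|\theta^i\|\Big)\tag{4}$$

with an almost surely finite random constant $C$. For each fixed $j$,

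$$\sum_{j\le i<t}\alpha(i)\|\theta^i\|\le\Big(\tau_t\sum_{i\ge j}\alpha(i)\|\theta^i\|^2\Big)^{1/2}.$$

The tail on the right tends to zero as $j\to\infty$. The sum in (4) is therefore $o(\tau_t^{1/2})$, which proves the upper bound.

**Theorem 2.** *Under Assumption 1, for every $d$, $k$ and $\mu^0$, the iterates of (1) satisfy $\|\mu^t\|=o(\tau_t^{1/4})$ almost surely.*

In several familiar cases there is no growth at all.

**Proposition 1.** *Under Assumption 1, the iterates are almost surely bounded in each of the following cases:*

1. *$k=1$;*
2. *$H$ is everywhere diagonal, as when $d=1$;*
3. *$\inf_{\|x\|\le R}d_\phi(x,z)\to\infty$ as $\|z\|\to\infty$.*

*Proof.* In the first case, apply Theorem 1 to $V_t=\|\mu^t-\mathbb EX\|^2$, with $b_t=2K\alpha(t)^2J(\mu^t)$.

In the second, once $\alpha(t)\sup\|H\|\le1$, each coordinate of the winner is replaced by a convex combination of itself and the same coordinate of the sample.

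In the third, fix a path on which $J(\mu^t)$ is bounded. At every time some prototype lies in a fixed compact set, so the winning divergence is bounded. The winner then also lies in a fixed compact set, and its step is bounded. □

## 4. ESCAPE OF STOCHASTIC VECTOR QUANTIZATION

**Problem 2.** *Let $X\in\mathbb R^3$ have a rotation-invariant law with $\|X\|\le R$. Suppose that its first coordinate $X^{(1)}$ has a density bounded by $B$, and that $\mathbb E|X^{(1)}|=1$. Find $\phi$ satisfying Assumption 1 for which two prototypes attain the exponent in Theorem 2.*

The uniform law on the ball of radius $8/3$ is an example. The normalization is harmless, since $\lambda^2\phi(\cdot/\lambda)$ gives the rescaled dynamics for $\lambda X$. One function $\phi$ will serve for all the laws in Problem 2.

### 4.1 The Generating Function

We specify $\phi$ through tangent planes indexed by $g=\rho(\cos\beta,\sin\beta)$, $\rho\le2$. Fix a smooth $\zeta:\mathbb R\to[0,1]$, supported in $(1/2,3/2)$ and equal to one on $[3/4,5/4]$. Set

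$$q(g)=-\sqrt{4-\rho^2}+\varepsilon\zeta(\rho)\big(\sin2\beta+(\rho-1)\cos2\beta\big),\qquad u(g)=\frac{(\nabla q(g),1)}{\sqrt{1+\|\nabla q(g)\|^2}} .$$

The unit vectors $u(g)$ will be the directions of the rays. Their twist is measured by the one-form

$$\omega=\langle(g/\rho,0),du\rangle=\omega_\rho\,d\rho+\omega_\beta\,d\beta .$$

Integration by parts gives

$$\kappa\triangleq\frac1{2\pi}\oint_{\rho=1}\omega=-\frac1{2\pi}\int_0^{2\pi}\frac{2\varepsilon\cos2\beta\;d\beta}{\sqrt{1+(3^{-1/2}+\varepsilon\cos2\beta)^2+4\varepsilon^2\cos^22\beta}}=\tfrac38\varepsilon^2+O(\varepsilon^3).$$

Fix $\varepsilon>0$ so small that $\kappa>0$, $\nabla^2q\succeq I/3$ and $|\partial_\beta q|\le1/4$. We also require $q\le-1$ for $\rho\le3/2$, and $\|\nabla q\|\le1$ for $\rho\le5/4$. For $\beta\in\mathbb R$ and $\rho$ near one, the function

$$G(\rho,\beta)=\int_0^\beta\omega_\beta(1,b)\,db+(\rho-1)\,\omega_\rho(1,\beta)$$

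has bounded derivatives and satisfies

$$G=\kappa\beta+O(1),\qquad dG-\omega=O(|\rho-1|).\tag{5}$$

We next define the spiral valley. For $\rho>1$, let

$$n=e^{1/(\rho-1)},\qquad f(n)=\frac5{n\log^6n},\qquad w(n)=\frac1{n\log^2n}.$$

Then $w=-d\rho/dn$, and $f$ is the derivative in $n$ of $-(\rho-1)^5=-(\log n)^{-5}$.

Choose a smooth $\chi$ equal to zero on $(-\infty,\kappa/40]$ and to one on $[\kappa/20,\infty)$. Choose a smooth $\xi$ with $\xi''\ge2|\chi''|$ that vanishes on $[\kappa/10,\infty)$. For $y>0$, put

$$p(g,y)=\zeta(\rho)\Big[-\rho-(\rho-1)^5+\mathbb 1_{[\rho>1]}\,f(n)\big\{2\chi(y/n)\cos(n-2\beta)+\xi(y/n)\big\}\Big].$$

The choice of $\xi$ makes $p$ convex in $y$. It is smooth across $\rho=1$: for bounded $y$ the cosine term vanishes nearby, and the remaining term $f(n)\xi(y/n)$ is flat there.

Each derivative in $g$ costs a factor $O(n\log^2n)$ on the cosine, and $O(\log^2n)$ on the other factors of the last term. Each derivative in $y$ costs $O(1/y)$. The cosine is present only when $e^2\le n\le40y/\kappa$. For $y\ge2$ and $i+j\le3$, it follows that

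$$\|\partial_g^i\partial_y^jp\|\le Cy^{-j}\times\begin{cases}1,& i\le1,\\ y/\log^2y,& i=2,\\ y^2,& i=3.\end{cases}\tag{6}$$

Let $\Lambda(g,y)=yq(g)-p(g,y)$, which is concave in $y$. By (6), there is $y_0\ge2$ such that $\Lambda_{gg}\succeq yI/4$ and $\Lambda_y\le0$ for $y\ge y_0$. For these $y$ and for $s\in\mathbb R^2$, define

$$\tilde\phi(s,y)=\max_{\|g\|\le2}\big\{\langle g,s\rangle-\Lambda(g,y)\big\}.$$

This function is convex and nondecreasing in $y$. Since $\|\nabla q\|\to\infty$ as $\rho\to2$, the maximizer $g(s,y)$ is interior. It is the unique solution of $s=\Lambda_g(g,y)$, it is smooth, and $\nabla\tilde\phi=(g,-\Lambda_y)$.

Finally, let $Y$ be smooth and convex, with $Y(y)=2y_0$ for $y\le y_0$ and $Y(y)=y$ for $y\ge3y_0$. Define $\phi=\phi_0+\phi_1$ on $\mathbb R^3$ by

$$\phi_0(s,y)=\tilde\phi(s,Y(y)),\qquad \phi_1(s,y)=\log(1+e^{-y})+\sum_{i=1}^2\log(1+e^{-y-s_i/2}).$$

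**Lemma 2.** *The function $\phi$ is smooth, has a positive definite Hessian everywhere, and satisfies Assumption 1 for every $R$.*

*Proof.* The function $\phi_0$ is smooth and convex, and $\nabla^2\phi_1\succ0$. The derivative of $z\mapsto H(z)(x-z)$ is $\nabla^3\phi(z)[x-z]-H(z)$. It therefore suffices to bound $\nabla^2\phi$, $\nabla^3\phi$ and $\nabla^3\phi(z)[z]$. For $\phi_1$, these bounds follow from the exponential decay of the second and third derivatives of $a\mapsto\log(1+e^{-a})$.

Where the maximizer has $\rho>3/2$, we have $\tilde\phi=2\|(s,y)\|$. Elsewhere $\|s\|=O(y)$, and (6) gives

$$\Lambda_{ggg}=O(y^2),\qquad \Lambda_{gy},\Lambda_{ggy}=O(1),\qquad \Lambda_{yy},\Lambda_{gyy},\Lambda_{yyy}=O(y^{-2}).$$

Differentiating $s=\Lambda_g$ twice, and using $\Lambda_{gg}^{-1}=O(1/y)$, we obtain there

$$Dg=O(1/y),\qquad D^2g=O(1/y).\tag{7}$$

In both regions, the second and third derivatives of $\tilde\phi$ are thus $O(1/\|(s,y)\|)$, and $\tilde\phi_y=O(y/\|(s,y)\|)$.

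Since $Y''$ has compact support, the second and third derivatives of $\phi_0$ are $O(1/\|(s,Y(y))\|)$. This gives the three bounds when $y\ge0$. When $y<0$, $\phi_0$ does not depend on $y$, so $\nabla^3\phi_0[z]=\nabla^3\phi_0[(s,0)]$ is bounded as well. □

### 4.2 Motion Across the Rays

Consider points $z=(s,y)$ with $1<\rho<5/4$ and $y>\max(3y_0,\kappa n/10)$. There $p$ does not depend on $y$, and

$$p=-\rho+P,\qquad P=-(\log n)^{-5}+2f(n)\cos\psi,\qquad \psi=n-2\beta .$$

Its derivatives are given by

$$\partial_\rho P=\frac fw\big(2\sin\psi-1+O(1/n)\big),\qquad \partial_\beta P=4f\sin\psi.\tag{8}$$

The equation for the maximizer reads

$$z=y\,(\nabla q(g),1)-(\nabla p(g),0).\tag{9}$$

Thus $g$ is constant along rays of direction $u(g)$, that is, $Dg\,u=0$. The tangent plane of $\phi_0$ at $z$ is $\ell_g(x)=\langle(g,-q(g)),x\rangle+p(g)$. Differentiating it in $z$ gives

$$\nabla^2\phi_0(z)(x-z)=(Dg)^T\nabla_g\ell_g(x).\tag{10}$$

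This vector is orthogonal to $u$ for every sample $x$.

We measure position along a ray by

$$r=\langle u(g),z\rangle=y\sqrt{1+\|\nabla q\|^2}+O(1).$$

The triple $(n,\beta,r)$ is a coordinate system, and $\|z\|=r+O(1)$. Since $\langle u,du\rangle=0$, equation (9) gives

$$dr=\langle u,dz\rangle+\omega-\langle(\nabla P,0),du\rangle .$$

By (5), (7) and (8), the function $Z=r-G(\rho,\beta)$ therefore satisfies

$$|\langle\nabla Z,v\rangle|\le|\langle u,v\rangle|+\frac{C\|v\|}{y\log n}.\tag{11}$$

Motion orthogonal to the rays nearly conserves $Z$, and so gains about $\kappa$ in distance per radian.

### 4.3 The Mean Field

Take two prototypes with

$$g_1=\rho_1(\cos\beta_1,\sin\beta_1),\qquad g_2=-\rho_2(\cos\beta_2,\sin\beta_2),\qquad \beta_h\in\mathbb R .$$

Since $q$, $p$ and $\omega$ are invariant under $g\mapsto-g$, Section 4.2 applies to each with coordinates $(n_h,\beta_h,r_h)$. A subscript $h$ denotes evaluation at prototype $h$. Write $n=n_1$, $f=f(n)$, $w=w(n)$, and

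$$\delta=\beta_1-\beta_2,\qquad \Xi=\sum_{h=1}^2\Big(\psi_h-\frac\pi6\Big)^2+\frac{\delta^2}f .$$

We work in the tube

$$\mathcal T=\big\{\,n\ge n_0/2,\quad \Xi\le1/16,\quad \kappa n/4\le r_1,r_2\le\kappa n\,\big\}.$$

From now on, the positive constants $c,C$ and the terms $O(\cdot)$, $o(\cdot)$ depend only on $B$. Limits are uniform on $\mathcal T$ as $n\to\infty$, and $n_0$ exceeds a threshold depending only on $B$. Constants $C_R$ may also depend on $R$. We use the ordering

$$w^2\ll f\ll w\ll\sqrt f\ll f/w\ll1 .$$

On $\mathcal T$ we have $|n_1-n_2|\le1$ and $\kappa n_h/8<y_h\le Cn$, so both prototypes lie in the region of Section 4.2. By (9), the $s$-component of $\mu_h$ has norm at most $y_h+O(1)$. Hence $\phi_1$ contributes only $O(e^{-cn})$ to the Hessians and to the coefficients of the tangent planes. Equations (7) and (10) give

$$\|\Theta\|\le C_R/n,\qquad \langle u(g_h),\theta_h\rangle=O(e^{-cn}).\tag{12}$$

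**The cells.** Up to exponentially small errors, the two tangent planes differ in slope by $A=(g_1-g_2,\;q_2-q_1)$, and in intercept by $p_1-p_2=O(w)$. Here

$$\|A\|^2=(\rho_1+\rho_2)^2-2\rho_1\rho_2(1-\cos\delta)+(q_1-q_2)^2,\qquad |q_1-q_2|\le\tfrac14|\delta|+O(w).\tag{13}$$

The cells are half-spaces whose common boundary is at distance $O(w)$ from the origin. Rotation invariance, the density bound and the normalization yield

$$\mathbb P[X\in S_h]=\tfrac12+O(w),\qquad \mathbb E[X\mathbb 1_{[X\in S_1]}]=-\mathbb E[X\mathbb 1_{[X\in S_2]}]=\frac A{2\|A\|}+O(w^2).\tag{14}$$

**The distortion.** Let $\Psi=\mathbb E\phi(X)-J$, the expected maximum of the two tangent planes. By (14),

$$\Psi=\tfrac12(P_1+P_2)-\Delta+O(w^2),\qquad \Delta=\tfrac12(\rho_1+\rho_2-\|A\|).$$

By (13), $\delta^2/10-O(w^2)\le\Delta\le\delta^2$.

Define $N>1$ by $\Psi=-(\log N)^{-5}$. It is an increasing convex function of $\Psi<0$, with derivative $1/f(N)$. Since $\Psi=-(\log n)^{-5}+O(f)$, a first-order expansion gives

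$$N=\tfrac12\sum_h(n_h+2\cos\psi_h)-\Delta/f+o(1)=n+O(1).$$

On $|\psi-\pi/6|\le1/4$, the function $\psi+2\cos\psi$ has second derivative in $[-2,-1]$ and takes its maximum $\pi/6+\sqrt3$ at $\pi/6$. Consequently, the function $W=\beta_1+\beta_2+\pi/6+\sqrt3-N$ satisfies

$$\Xi/10-o(1)\le W\le\Xi+o(1).\tag{15}$$

**The size of the field.** By (10),

$$\theta_h=(Dg)^TF_h+O(e^{-cn}),\qquad F_h=\mathbb E\big[\mathbb 1_{[X\in S_h]}\nabla_g\ell_g(X)\big]\Big|_{g=g_h}.$$

The $s$-block of $Dg$ is $\Lambda_{gg}^{-1}$, whose eigenvalues are of order $1/n$. Hence $\|\theta\|\ge c\|F\|/n-O(e^{-cn})$.

By (14), the component of $F$ along a coordinate $a\in\{\rho_h,\beta_h\}$ is

$$F_a=\mathbb P[X\in S_h]\,\partial_ap_h+\tfrac12\partial_a\|A\|+O(w^2).$$

Differentiating (13), we find $\partial_{\rho_h}\|A\|=1+O(|\delta|+w)$, and

$$\|A\|\,\partial_{\beta_1}\|A\|=-\rho_1\rho_2\sin\delta+(q_1-q_2)\,\partial_{\beta_1}q_1,$$

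$$\|A\|\,(\partial_{\beta_1}+\partial_{\beta_2})\|A\|=(q_1-q_2)(\partial_{\beta_1}q_1-\partial_{\beta_2}q_2)=O(\delta^2+w^2).$$

Together with (8), these give

$$F_{\rho_h}=\frac f{2w}\big(2\sin\psi_h-1+o(1)\big),\qquad |F_{\beta_1}|\ge\frac{|\delta|}5-O(w),$$

$$F_{\beta_1}+F_{\beta_2}=f\big(2+O(\sqrt\Xi)+o(1)\big).$$

The first two estimates imply $\|F\|\ge c\sqrt f\,(\sqrt\Xi-o(1))$. The third implies $\|F\|\ge cf$ when $\Xi$ is below a small constant. Setting $\eta=10^{-4}$, we conclude that

$$\|\theta\|\ge cf/n\ \text{ on }\mathcal T,\qquad \|\theta\|\ge c\sqrt f/n\ \text{ on }\mathcal T\cap\{\Xi\ge\eta\}.\tag{16}$$

**The drifts.** Write $\dot V=\langle\nabla V,\theta\rangle$, where $\nabla N$ stands for $\theta/f(N)$. By (16),

$$\dot N=\frac{\|\theta\|^2}{f(N)}\ge\frac{c\|\theta\|}n\ge\frac{c'}{N^3\log^6N}.\tag{17}$$

Equations (11), (12) and (17) give $|\dot Z_h|=o(\dot N)$. By (7), we also have $\dot W\le C\|\theta\|/n-\|\theta\|^2/f(N)$. Therefore, on $\mathcal T$:

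- the five functions $-N$ and $\pm Z_h-\kappa N/8$ have nonpositive drift;
- $W$ has nonpositive drift wherever $\Xi\ge\eta$, by (16).

### 4.4 The Sample Paths

Start the algorithm in the nonempty open set

$$U=\{\,|n-n_0|<1,\quad \Xi<\eta,\quad |Z_1|,|Z_2|<1\,\}.$$

There $r_h=\kappa n_0/2+O(1)$ by (5), so $\|\mu_h^0\|\le\kappa n_0$. Let $T$ be the first exit time from the smaller tube

$$\mathcal T'=\big\{\,n\ge3n_0/4,\quad \Xi\le1/32,\quad \kappa n/3\le r_1,r_2\le2\kappa n/3\,\big\}.$$

Put $\sigma=n_0^{-1/2}\sum_t\alpha(t)^2$. We will prove escape with probability at least $1-C_R\sigma$. By enlarging $C_R$, we may assume that $\sigma$ is below any fixed threshold depending on $B$ and $R$.

We have $\alpha(t)\le\sqrt\sigma\,n_0^{1/4}$. By (12), a step from $\mathcal T'$ has length at most $C_R\sqrt\sigma\,n^{-3/4}$. By (7), it changes $g_h$ by at most $C_R\sqrt\sigma\,n^{-7/4}$. For small $\sigma$, it thus changes each of $n_h$, $r_h$ and $\Xi$ by at most $\eta$, and the whole step stays in $\mathcal T$.

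For $t<T$, each of the six functions listed at the end of Section 4.3 satisfies

$$V(\mu^{t+1})\le V(\mu^t)+\alpha(t)\dot V(\mu^t)+\alpha(t)m_{t+1}+C_Rn_0^{-1/2}\alpha(t)^2,\tag{18}$$

where $m_{t+1}=\langle\nabla V,\Theta-\theta\rangle$ is a martingale difference with $|m_{t+1}|\le C_Rn_0^{-1/2}$.

To check this, note that $\beta_h$ and $Z_h$ have bounded first and second derivatives by (7). For them, Taylor's formula and (12) suffice. For $-N$, convexity of $N$ in $\Psi$ and inequality (2) give

$$-N(\mu^{t+1})\le-N(\mu^t)-\alpha(t)\frac{\langle\theta,\Theta\rangle}{f(N)}+\frac K2\alpha(t)^2\frac{\|\Theta\|^2}{f(N)} .$$

Both fractions are at most $C_R\log^6n/n$ in absolute value. Each of the six functions contains $-N$ with a positive coefficient, so (18) follows.

By Doob's inequality, with probability at least $1-C_R\sigma$, all six martingales $\sum_{j<\min(t,T)}\alpha(j)m_{j+1}$ stay in $[-\eta,\eta]$ forever. We work on this event. Summing (18) gives, for finite $i\le t\le T$,

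$$V(\mu^t)\le V(\mu^i)+\sum_{i\le j<t}\alpha(j)\dot V(\mu^j)+3\eta.\tag{19}$$

Suppose that $T<\infty$. We check the three conditions defining $\mathcal T'$ at time $T$.

1. Taking $V=-N$ gives $n\ge n_0-O(1)>3n_0/4$.
2. Let $i<T$ be the last time before $T$ with $\Xi\le\eta$. Then $\Xi(\mu^{i+1})\le2\eta$, so $W(\mu^{i+1})\le3\eta$ by (15). The drift of $W$ is nonpositive at times $i+1,\dots,T-1$. Hence $W(\mu^T)\le6\eta$, and $\Xi(\mu^T)\le70\eta<1/32$.
3. The other four functions give $|Z_h|\le\kappa N/8+2$. Since $r_h=G_h+Z_h$, we get $|r_h-\kappa n/2|\le\kappa n/8+O(1)<\kappa n/6$.

Thus $\mu^T\in\mathcal T'$, a contradiction, and $T=\infty$.

It remains to find the rate. Write $N_t=N(\mu^t)$. By (19), $N_i\le N_t+1$ for $i\le t$. Then (17) and (19) give

$$N_t\ge\sum_{i<t}\alpha(i)\dot N(\mu^i)\ge\frac{c\,\tau_t}{(N_t+1)^3\log^6(N_t+1)} .$$

Hence $N_t\ge c\,\tau_t^{1/4}/\log^{3/2}\tau_t$ for large $t$. On the tube, $\|\mu_h\|\ge r_h\ge cN$ and $\beta_h=N/2+O(1)$. With $r_0=\kappa n_0$, this establishes the lower bound.

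**Theorem 3.** *There is a smooth $\phi:\mathbb R^3\to\mathbb R$ with positive definite Hessian, satisfying Assumption 1 for every $R$, with the following property.*

*Let $X$ be as in Problem 2 and let $k=2$. For every $r_0\ge r_*(B)$ there is a nonempty open set $U$ of codebooks with $\|\mu_1\|,\|\mu_2\|\le r_0$ such that, for every $\mu^0\in U$ and every stepsize sequence as in Section 2,*

$$\mathbb P\left[\liminf_{t\to\infty}\ \min_{h=1,2}\|\mu_h^t\|\,\frac{\log^{3/2}\tau_t}{\tau_t^{1/4}}>0\right]\ \ge\ 1-\frac{C(B,R)}{\sqrt{r_0}}\sum_t\alpha(t)^2 .$$

*With the same probability bound, the probability of each cell also tends to $1/2$, and the plane between the cells makes infinitely many turns.*

## 5. INITIALIZATION, VARIANTS, AND PRACTICAL IMPLICATIONS

**Initialization.** For a given stepsize sequence, the probability in Theorem 3 approaches one as $r_0$ grows. Escape can also start inside the support, because $r_*$ does not depend on $R$. Gaussian laws conditioned on large centered balls, and normalized as in Problem 2, share a common bound $B$. If the ball is large enough, it contains both prototypes of every codebook in $U$ for $r_0=r_*(B)$. Initialization by two independent samples then leads to escape with positive probability, provided that $\sum_t\alpha(t)^2$ is small.

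**More prototypes and dimensions.** The exponent $1/4$ is optimal for each $d\ge3$ and $k\ge2$. For $k>2$, subtract from $p$ a smooth radial bump, supported in $\rho<1/2$ and equal to $M$ near the origin, and enlarge $y_0$. At $(0,0,y)$ with $y$ large, the tangent plane of $\phi$ equals $2x^{(3)}-M+o(1)$ on the data. If $M$ is large in terms of $R$, extra prototypes placed there never win against a pair in $\mathcal T$. For $d>3$, add half the squared norm of the new coordinates to $\phi$, and keep the data and the initial codebook in $\mathbb R^3$.

**Unbounded Hessians.** The example has a Hessian that degenerates at infinity. Under strong convexity, boundedness survives even when Assumption 1 is relaxed, and we can say by how much. Let $\Gamma:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing, and suppose only that, for some $m>0$,

$$mI\preceq H(z)\preceq\Gamma(\|z\|)\,I.\tag{20}$$

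Put $\Gamma_j=\Gamma(2^{j+1})$, and give the sphere of radius $2^{j+1}$ the weight $\Gamma_j^{-2}$. Consider an update $z'=z-\alpha H(z)v$, where $v=z-x$, $\|x\|\le R$, and $2^j\le\|z\|<2^{j+1}$ with $j$ large. Then $\|z'\|\le(1+2\alpha\Gamma_j)\|z\|$.

If $\alpha\Gamma_j>1/2$, the update passes at most $1+\log_2(1+2\alpha\Gamma_j)\le8\alpha^2\Gamma_j^2$ spheres outwards. Their total weight is at most $8\alpha^2$.

If $\alpha\Gamma_j\le1/2$, it can pass only the sphere of radius $2^{j+1}$ outwards. Moreover, $2|\langle x,Hv\rangle|\le\langle x,Hx\rangle+\langle v,Hv\rangle$ gives

$$\|z'\|^2-\|z\|^2\le-\alpha\big(\tfrac m2\|v\|^2-\Gamma_jR^2\big).$$

For large $j$ this is negative unless $\Gamma_j>j$, in which case the sphere has weight below $j^{-2}$.

Updates that start in a fixed ball end in a fixed ball. An unbounded prototype must therefore pass every sufficiently large sphere in one of these two ways. The total weight of those spheres is then at most $8\sum_t\alpha(t)^2+\sum_jj^{-2}$, so $\sum_j\Gamma_j^{-2}<\infty$.

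Conversely, suppose that this sum is finite. We use the familiar overshoot of explicit schemes (see Hutzenthaler et al., 2011). Let $d=k=1$ and $\phi''(z)=\Gamma(|z|)$, with samples in $[-1,1]$. For any $j\ge1$, take

$$|\mu^0|\ge2^j,\qquad \alpha(t)=\frac8{\Gamma(2^{t+j})}+\frac1{t+j}.$$

These stepsizes are decreasing and satisfy the conditions of Section 2. If $|\mu^t|\ge2^{t+j}$, then

$$|\mu^{t+1}|\ge8|\mu^t-X_{t+1}|-|\mu^t|\ge2|\mu^t|,$$

so every path diverges. Comparing the sum with an integral gives the exact threshold.

**Theorem 4.** *Let $\Gamma\ge1$ be continuous and nondecreasing. The iterates of (1) are almost surely bounded for all $d$, $k$ and $\mu^0$, all bounded data, all $C^2$ generating functions satisfying (20), and all stepsizes as in Section 2, if and only if*

$$\int_1^\infty\frac{dr}{r\,\Gamma(r)^2}=\infty .$$

For $\Gamma(r)=\log^a(e+r)$ with $a\ge0$, the condition is $a\le1/2$.

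**Practical implications.** On the escaping paths of Theorem 3, the distortion converges, the updates vanish, and both prototypes keep winning half of the samples. Monitoring these quantities would not reveal the escape. Dropping the Hessian from the update prevents it. For stepsizes at most one, the prototypes then stay in the convex hull of the data and the initial codebook, and the equilibria are unchanged when $H\succ0$.

Our example relies on rotation invariance and on a generating function matched to the scale of the data, and we do not claim that escape is typical. Generating functions on proper domains, such as that of the Kullback–Leibler divergence, are outside our setting.

## 6. CONCLUSION

The Lipschitz assumption used in the convergence analysis of Bregman vector quantization does not imply bounded iterates, even for two prototypes and uniform data on a ball. For bounded data it implies growth $o(\tau^{1/4})$, and the exponent is optimal whenever $d\ge3$ and $k\ge2$. Under strong convexity, an integral condition describes exactly how fast the Hessian may grow while the iterates stay bounded for all stepsize sequences considered. We leave open whether escape under Assumption 1 is possible in the plane, and how far the logarithmic gap between Theorems 2 and 3 can be narrowed.
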